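# Error Floor Minimization for Federated Learning over Low-Precision Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—When federated learning (FL) devices compute with quantized weights, convergence guarantees stop at an error floor. For $L$-smooth nonconvex losses with $d$ parameters, grid spacing $\delta$ and gradient bound $\tau$, Chen et al. give a floor proportional to $L\sqrt d\,\tau\delta$. Later analyses give $L^2d\delta^2$. We determine the smallest floor that any weight format of the same resolution permits. Let $\kappa L$ bound the nuclear norm of the Hessians, where $\kappa=d$ is always valid. The optimal floor is $\Theta(\kappa^2L^2\delta^2/d)$, which decreases with the model size at fixed $\kappa$ and $L$. We attain it by updating unused coordinates of a shared, randomly rotated grid. We also determine the optimal floor, up to absolute constants, for every assignment of unequal precisions to the devices. The analysis needs no convexity, gradient bound, Hessian continuity or fixed low-dimensional subspace. The leading convergence term is that of unquantized parallel SGD.

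## I. Introduction

Mobile devices have little memory and slow uplinks. FL systems therefore quantize the weights used in training, quantize the uploaded messages, and compute several gradients per round. Chen et al. [1] select these three controls jointly to minimize the service delay. Their design rests on a convergence theorem whose error floor grows with the number of parameters $d$ and with the gradient quantization noise. Under such a bound, a larger model needs a finer grid to reach the same accuracy.

Bounds of this kind charge the largest curvature $L$ to each of the $d$ rounding errors. A large model may have only a few strongly curved directions, and then many coordinates are available to cancel the errors in those directions. This effect is known for quadratic objectives [2], [3]. For a general nonconvex loss, the curved directions move with the iterate, and the iterate depends on the quantizer.

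In this paper, we handle this dependence and show that the average curvature $\kappa L/d$ can replace $L$ in the floor $L^2d\delta^2$. Our contributions are as follows.

- We design FL with rotated grids (FL-RoG) and prove that it reaches the floor $\kappa^2L^2\delta^2/d$. Neither the floor nor the leading term depends on gradient quantization, the number of local iterations or data heterogeneity.
- We prove a matching lower bound for all algorithms and all weight formats chosen independently of the losses, including vector codebooks. The bounds match for every allocation of precisions.
- We bound the resulting service delay and the number of bits per weight.

Section II gives the model, and Section III examines three examples. Section IV presents the algorithm and its convergence, and Section V gives the lower bound. Section VI reviews related work, and Section VII concludes.

## II. Federated Learning with Quantized Weights and Gradients

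### A. FL Framework

A server and $N$ devices minimize $F=\sum_np_nF_n$ on $\mathbb R^d$, where $p_n\ge0$ and $\sum_np_n=1$. Write $\bar p=\sum_np_n^2$. In one round, a device computes at most $H$ stochastic gradients of batch size $M$ and uploads at most one message $Q_{g,n}(u)$. The gradient quantizer uses fresh randomness and satisfies
$$\mathbb E\,Q_{g,n}(u)=u,\qquad \mathbb E\|Q_{g,n}(u)-u\|^2\le\delta_{g,n}\|u\|^2 .$$
Let $\delta_g=\max_n\delta_{g,n}$.

Device $n$ evaluates gradients only on grids of spacing at least $\delta_{w,n}>0$. Grid spacing is the meaning of $\delta_{w,n}$ in [1, Lemma 1], which is taken from [4]. Let $\hat\delta=\max_n\delta_{w,n}$. We allow the grids to be rotated and shifted.

**Definition 1 (Fresh Grid).** A grid of spacing $\delta$ is a set $\{\delta U(z+\xi):z\in\mathbb Z^d\}$ with $U$ orthogonal. It is *fresh* if $U$ is Haar distributed, $\xi$ is uniform on $[0,1)^d$, and the two are independent of each other and of the past.

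The pairs $(U,\xi)$ come from shared randomness, so a model is specified by $z$ and the index of its grid. Given $U$, the vector $U^\top x/\delta-\xi$ is uniform modulo $\mathbb Z^d$. Hence the point of a fresh grid nearest to $x$ is
$$x+\delta Ur,\qquad r\text{ uniform on }[-\tfrac12,\tfrac12]^d\text{ and independent of }U. \tag{1}$$

### B. The Service Delay and the Existing Bound

If a round takes time $T_n$ on device $n$, a budget of $K$ iterations costs $T_{tot}=(K/H)\max_nT_n$. The goal is an average expected squared gradient norm of at most $\epsilon$. Theorem 1 of [1] bounds this average by
$$\frac{4D+2L\sigma^2(2H\bar\delta_g+\bar p)+12MLH\bar\delta_gG^2}{\sqrt{MNK}}+2L\sqrt d\,\tau\sum_np_n^2(1+\delta_{g,n})\delta_{w,n}. \tag{2}$$
Here $\bar\delta_g=\sum_np_n^2\delta_{g,n}$, $D$ bounds the initial optimality gap, and $\tau^2$ bounds the second moment of the stochastic gradients. The constants $\sigma$ and $G$ are defined in Section IV.

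## III. Understanding the Grid's Impact on the Error Floor

### A. Impact of a Fixed Grid

Let $f(w)=\frac L2\sum_{j\le\kappa}(w_j-\delta/2)^2$ for an integer $\kappa$, a special case of an example in [5]. Every point of $\delta\mathbb Z^d$ has $\|\nabla f\|^2\ge\kappa L^2\delta^2/4$. No model on this grid comes within a factor of order $d/\kappa$ of our floor.

### B. Impact of Fresh Rounding

A random rotation alone does not help. Rounding any $x$ by (1) increases the expected value of $\|\nabla f\|^2$ by exactly $\kappa L^2\delta^2/12$. An algorithm should therefore stay on one grid long enough to correct this error.

### C. Impact of Moving Curvature

Let $f(w)=\sin\ell(w)$ with $\ell(w)=\ln\sum_je^{w_j}$, and let $\pi=\nabla\ell$. Then
$$\nabla^2f=\cos\ell\,(\operatorname{diag}\pi-\pi\pi^\top)-\sin\ell\,\pi\pi^\top$$
has nuclear norm at most $1$ everywhere. Each diagonal entry equals $1/4$ somewhere, so a fixed matrix dominating all these Hessians has trace at least $d/4$. An analysis through one fixed matrix misses the low curvature of this loss.

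## IV. Minimizing the Error Floor of FL

### A. The FL-RoG Algorithm

The server chooses a common spacing $\delta\in(0,\hat\delta]$. Devices that support this spacing work at exactly the same model. The other devices receive a coarser copy.

Set $m=\lceil\kappa/8\rceil$ and $\eta=c_0d/(\kappa L)$, where $c_0\in(0,1)$ is an absolute constant fixed in Appendix A. Let $U_S$ be the matrix of columns $u_j$, $j\in S$, of $U$. Let $\mathrm{SR}$ round each coordinate independently and without bias to an adjacent integer.

To *regrid* means to draw a fresh grid of spacing $\delta$, replace $w$ by its nearest point, and set $i=0$ and $y=0\in\mathbb Z^d$. The updates between two regrids form an *epoch*.

**Algorithm 1 (FL-RoG).** Start from $w=x^0$ and regrid. For $t=0,\dots,R-1$, set $w^t=w$ and do the following.

1. If $\delta_{w,n}\le\delta$, device $n$ receives $w_n=w^t$. Otherwise it receives the point $w_n$ nearest to $w^t$ on a private fresh grid of spacing $\delta_{w,n}$.
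2. During $B$ rounds, device $n$ computes the mean $\bar g_n$ of $BH$ stochastic gradients at $w_n$.
3. Set $h_n=0$. In each of $B$ further rounds, device $n$ uploads $q=Q_{g,n}(\bar g_n-h_n)$, and both sides set $h_n\leftarrow h_n+q/(1+\delta_{g,n})$.
4. The server forms $\hat g_t=\sum_np_nh_n$, takes $S=\{i+1,\dots,i+m\}$, and sets
$$y_S\leftarrow\mathrm{SR}(-\eta U_S^\top\hat g_t/\delta),\qquad w\leftarrow w+\delta U_Sy_S,\qquad i\leftarrow i+m .$$
5. If $i+\|y\|^2>d/4$, the server regrids.

The global model is always a grid point, and no full-precision master copy is kept. The iteration budget is $K=2BHR$.

### B. Relationship Between Convergence and Precision

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz, and $F$ is bounded below.

We let $\kappa\in[1,d]$ be any number with $\|\nabla^2F_n\|_*\le\kappa L$ almost everywhere for all $n$. Here $\|\cdot\|_*$ is the sum of the absolute eigenvalues. Assumption 1 always permits $\kappa=d$.

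**Assumption 2.** Given the query points and the past, stochastic gradients are independent and unbiased, with variance at most $\sigma^2/M$.

**Assumption 3.** $\|\nabla F_n(w)-\nabla F(w)\|\le G$ for all $n$ and $w$.

Let $D\ge\mathbb EF(w^0)-\inf F$. By (1) and Lemma 1 below, $D=F(x^0)-\inf F+\kappa L\delta^2/24$ is valid. Define
$$\mathcal E(\delta)=\frac{\kappa^2L^2\delta^2}{d}+\kappa L^2\Big(\sum_{n:\,\delta_{w,n}>\delta}p_n\delta_{w,n}\Big)^2,\qquad \mathcal E^*=\inf_{\delta>0}\mathcal E(\delta).$$

**Theorem 1 (Convergence of FL-RoG).** Let Assumptions 1–3 hold, $d\ge1400$, and $B\ge(1+\delta_g)\ln(N/c_0)$. Put
$$\mathcal U=\frac{LD}{R}+\frac{\bar p\sigma^2}{MBH}+e^{-B/(1+\delta_g)}G^2+\mathcal E(\delta).$$
Then, for an absolute constant $C$,
$$\frac1R\sum_{t<R}\mathbb E\|\nabla F(w^t)\|^2\le C\,\mathcal U, \tag{3}$$
$$\max_{t<R}\mathbb E\|w^t-w^0\|^2\le C\Big(1+\frac{R\kappa}d\Big)\frac{dR\,\mathcal U}{\kappa L^2}. \tag{4}$$

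*Proof:* See Appendix A.

Given a budget $K$, take
$$B=\Big\lceil\frac1H\sqrt{\frac{\bar p\sigma^2K}{MLD}}+(1+\delta_g)\ln\frac{NK}{c_0}\Big\rceil,\qquad R=\Big\lfloor\frac K{2BH}\Big\rfloor .$$
Whenever $R\ge1$, the bound (3) becomes
$$O\left(\sqrt{\frac{LD\bar p\sigma^2}{MK}}+\frac{LDH(1+\delta_g)\ln(2NK)+G^2}{K}+\mathcal E(\delta)\right). \tag{5}$$
Compared with (2), the gradient bound $\tau$ has disappeared, and $H$, $\delta_g$ and $G$ occur only in a lower-order term.

With equal spacings, choosing $\delta=\hat\delta$ gives the floor $\kappa^2L^2\delta^2/d$. This is $(\kappa/d)^2$ times the usual quadratic floor. If gradients are bounded by $\tau$, the floor is also at most a constant times
$$\min\{\tau^2,\kappa^2L^2\delta^2/d\}\le(\kappa/d)\,L\sqrt d\,\tau\delta .$$

Dimensions $d<1400$ are covered by ordinary gradient steps, as shown at the end of Appendix A.

### C. Service Delay and Bit Width

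The function $\mathcal E$ increases between consecutive device spacings. To select $\delta$, the server therefore compares the values $\delta_{w,n}$ and the limit $\delta\downarrow0$.

**Corollary 1.** There is an absolute constant $C_1$ such that, if $C_1\mathcal E(\delta)\le\epsilon\le LD$, FL-RoG reaches accuracy $\epsilon$ with
$$T_{tot}=O\left(\frac{LD}{\epsilon}\Big[\frac{\bar p\sigma^2}{MH\epsilon}+(1+\delta_g)\ln\Big(2N+\frac{G^2}\epsilon\Big)\Big]\max_nT_n\right).$$
If all devices use $\delta=\sqrt{d\epsilon/C_1}/(\kappa L)$, the integer vector of each iterate needs, in expectation, at most
$$\log_2\Big(1+\frac{\|x^0\|}{\delta\sqrt d}+\frac{\kappa LD}{d\epsilon}\Big)+O(1)\quad\text{bits per weight.}$$

*Proof:* Take $C_1=4C$, with $C\ge1$ from (3). Choose the smallest admissible $R$ and $B$ that make each term of $\mathcal U$ at most $\epsilon/C_1$. There are $2BR$ rounds, which gives the delay.

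For the stated $\delta$, (4) gives $\mathbb E\|w^t-w^0\|=O(\delta\sqrt d\,[1+\kappa LD/(d\epsilon)])$. The integer vector satisfies $\|z\|\le\|w^t\|/\delta+\sqrt d$. By a volume comparison, at most $(O(1+s))^d$ integer vectors have norm at most $s\sqrt d$. Encode $z$ by its rank in order of norm, and apply Jensen's inequality. ∎

In particular, from $x^0=0$, a constant number of bits per weight reaches accuracy $\kappa LD/d$.

## V. Performance Limits of Weight Quantization

Fix a ball $\mathcal O$ centered at the origin, with radius at least $\hat\delta\sqrt d$.

**Definition 2 (Weight Format).** A format of resolution $\delta_{w,n}$ is a possibly random set $\mathcal W_n\subset\mathbb R^d$, chosen independently of the losses, such that
$$|\mathcal W_n\cap2\mathcal O|\le\operatorname{vol}(\mathcal O)\,(8/\delta_{w,n})^d .$$

A union of at most $3^d$ grids with spacings in $[\delta_{w,n},\hat\delta]$ qualifies, because the cells of their points in $2\mathcal O$ lie in $2.5\,\mathcal O$. This covers FL-RoG with $R\le3^d$. Any codebook with $q$ bits per weight also qualifies, if $\mathcal O$ has radius $\omega\sqrt d$ and $\delta_{w,n}=\omega2^{-q}$, because $\mathcal O\supset[-\omega,\omega]^d$.

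**Theorem 2 (Optimality of the Floor).** Let $N\le2^d$ and $1\le\kappa\le d$. Consider any randomized algorithm in which device $n$ observes exact values and gradients of $F_n$ only on a format of resolution $\delta_{w,n}$. Computation and communication are unlimited, and the output $\hat w\in\mathbb R^d$ is arbitrary. There are losses satisfying Assumptions 1–3 with parameters $L,\kappa$ for which
$$\mathbb E\|\nabla F(\hat w)\|^2\ge c\,\mathcal E^*,$$
where $c>0$ is absolute. These losses have $\sigma=0$, $\|\nabla F_n\|\le L\sqrt d\,\hat\delta$ and $G\le\sqrt\kappa L\hat\delta$. If all spacings are equal, $G=0$.

*Proof:* See Appendix B.

Thus $\mathcal E^*$ is the minimax floor when the spacings are equal. It is the minimax floor for every allocation once heterogeneity $G\ge\sqrt\kappa L\hat\delta$ is allowed.

Theorem 2 also explains why our floor lacks the factor $\sum_np_n^2$ in (2). Take $\kappa=d$, $p_n=1/N$, $\delta_g=0$ and a common grid. On the hard instances, (2) tends to at most $2L^2d\delta^2/N$, which is below $cL^2d\delta^2$ for large $N$ and $d$. So (2) cannot hold as stated when all gradients are evaluated on the grid. The proof of [1, Lemma 2] uses $\|\sum_np_na_n\|^2\le\sum_np_n^2\|a_n\|^2$, which fails in general.

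## VI. Related Work

Li et al. [4] proved a floor linear in the spacing for convex SGD with stochastic rounding. Li and De Sa [6] removed the explicit dimension through $\ell_1$ assumptions. Nonconvex floors of order $L^2d\delta^2$ appear in quantization-aware FL [7] and in training without master weights [8]. Xu et al. [5] proved a tight fixed-grid floor under coordinatewise smoothness.

The closest result is due to Kim and Park [3, Theorem 8]. They study exact-gradient descent with stochastic rounding on convex quadratics with an on-grid minimizer. For rank $\kappa=o(d)$, a random eigenbasis and nonzero eigenvalues of order $d/\kappa$, they obtain objective error $O(\kappa\delta^2)$. This corresponds to our floor in that special case. Theorem 1 covers all smooth nonconvex losses, noisy compressed gradients and unequal precisions, and Theorem 2 covers all formats.

Several of our tools are borrowed. Random rotation before quantization is used in distributed mean estimation [9], and in QuIP [2] together with sequential rounding for a quadratic proxy. Identity (1) is subtractive dithering [10]. Step 4 is a rounded form of stochastic subspace descent [11], and the benefit of a small Hessian trace for random-direction methods is known [12]. Step 3 is the repeated compression of Huang et al. [13], which accounts for the compression-free leading term in (5). Lemma 1 uses the Moreau envelope, and Lemma 3 combines small-ball and union bounds as in proofs of Kashin's theorem.

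## VII. Conclusion and Future Work

We have determined the optimal error floor of FL with quantized weights, for every allocation of precisions. Attaining it required a new algorithm; we do not claim this floor for the algorithm of [1]. The results are theoretical, the constants are large, and the algorithm needs an upper bound on $\kappa$. Our delay model does not charge for applying dense rotations. Whether fast structured rotations achieve the same floor remains open.

## Appendix A: Proof of Theorem 1

### A. Additional Notation

Until $c_0$ is fixed, $C$ denotes absolute constants independent of $c_0$. Write $g_t=\nabla F(w^t)$ and $e_t=\hat g_t-g_t$, and let $v_t=\delta U_Sy_S$ be the move in Step 4. Put
$$\rho=e^{-B/(1+\delta_g)}\le c_0\bar p,\qquad \phi^2=\frac{\kappa^2L^2\delta^2}{d},$$
$$b=\sqrt\kappa L\sum_{n:\,\delta_{w,n}>\delta}p_n\delta_{w,n},\qquad \nu^2=b^2+\frac{\bar p\sigma^2}{MBH}+\rho G^2 .$$
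Then $\mathcal U=LD/R+\nu^2+\phi^2$.

Suppose the current epoch began by rounding $x$. With $i$ and $y$ taken before Step 4,
$$w^t=x+\delta U(r+y),\qquad \operatorname{supp}y\subset\{1,\dots,i\},\qquad i+\|y\|^2\le d/4. \tag{6}$$
In particular, $\|r+y\|\le\sqrt d$. Let $V=\operatorname{span}(u_1,\dots,u_i)^\perp$ and $a=P_VUr=\sum_{j>i}r_ju_j$, where $P_V$ is the orthogonal projection.

Let $\mathcal F_t$ be generated by the earlier epochs, by $Ur,u_1,\dots,u_i$, and by the sampling, private-grid, compression and rounding randomness used up to the computation of $\hat g_t$. Then $w^t,\hat g_t,V$ and $a$ are $\mathcal F_t$-measurable. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. The trajectory has used $(U,r)$ only through $Ur,u_1,\dots,u_i$, which has two consequences.

**(P1)** Permuting the pairs $(u_j,r_j)$, $j>i$, preserves their law and this information. Hence $\mathbb E_t[U_SU_S^\top]=\frac m{d-i}P_V$.

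**(P2)** Given $\mathcal F_t$ and $r$, the matrix $U$ is Haar distributed subject to the known values $Ur,u_1,\dots,u_i$.

### B. Key Lemmas

**Lemma 1 (Spherical perturbations).** Let $f$ be $L$-smooth with $\|\nabla^2f\|_*\le\kappa L$ almost everywhere. Let $v$ be uniform on the sphere of radius $s$ in a $k$-dimensional subspace $W$. Then
$$\mathbb Ef(x+v)-f(x)\le\kappa Ls^2/(2k).$$
If $W=\mathbb R^d$, then also $\mathbb E\|\nabla f(x+v)-\nabla f(x)\|^2\le9\kappa L^2s^2/d$.

*Proof:* Mollification preserves both Hessian bounds, so we may assume that $f$ is smooth. By the divergence theorem, the derivative in $s$ of the spherical mean is $s/k$ times the mean of $\operatorname{tr}(P_W\nabla^2f)$ over the ball. This trace is at most $\kappa L$, and integration gives the first claim.

For the second claim, subtract a linear function so that $\nabla f(x)=0$. Define
$$\tilde f(z)=\min_u\{f(z+u)+L\|u\|^2\},\qquad \Psi=f-\tilde f .$$
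Inserting $|f(z+u)-f(z)-\langle\nabla f(z),u\rangle|\le\frac L2\|u\|^2$ gives
$$\frac{\|\nabla f(z)\|^2}{6L}\le\Psi(z)\le\frac{\|\nabla f(z)\|^2}{2L}.$$
In particular, $\Psi(x)=0$. The implicit function theorem gives $\nabla^2\tilde f=A(I+A/(2L))^{-1}$, where $A$ is the Hessian of $f$ at the minimizing point $z+u$. Thus $\|\nabla^2\Psi\|_*\le3\kappa L$. The first argument now gives $\mathbb E\Psi(x+v)\le3\kappa Ls^2/(2d)$. Multiply by $6L$. ∎

**Lemma 2 (Bounding the estimation error).** Conditionally on everything before update $t$, including the whole current grid,
$$\mathbb E\|e_t\|^2\le10(\rho\|g_t\|^2+\nu^2).$$

*Proof:* Write $[X]=(\mathbb E\|X\|^2)^{1/2}$ and $s^2=\sigma^2/(MBH)$. By (1) and Lemma 1, $\sum_np_n[\nabla F_n(w_n)-\nabla F_n(w^t)]\le b$. By independence, $[\sum_np_n(\bar g_n-\nabla F_n(w_n))]\le\sqrt{\bar p}\,s$. Expanding the square gives
$$\mathbb E\Big\|u-\frac{Q_{g,n}(u)}{1+\delta_{g,n}}\Big\|^2\le\Big(1-\frac1{1+\delta_{g,n}}\Big)\|u\|^2 ,$$
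so $[h_n-\bar g_n]\le\sqrt\rho\,[\bar g_n]$ after $B$ uploads. The triangle inequality yields
$$[e_t]\le b+\sqrt{\bar p}\,s+\sqrt\rho\,(\|g_t\|+G+b+s)\le\sqrt\rho\,\|g_t\|+\sqrt\rho\,G+2b+2\sqrt{\bar p}\,s .$$
Apply the Cauchy–Schwarz inequality. ∎

The next lemma shows that the gradient cannot concentrate in the coordinates already used.

**Lemma 3 (Bounding the unused gradient).** There is an absolute $c_1>0$ with the following property. Given the history before an epoch, with probability at least $1-d^{-5}$ over its grid, every update of the epoch satisfies
$$\|a\|^2\ge d/48,\qquad \|P_Vg_t\|\ge c_1\|g_t\| .$$

*Proof:* Let $J$ consist of the last $\lceil d/2\rceil$ indices, all of which exceed $i$. Since $r_j^2\in[0,\frac14]$ has mean $\frac1{12}$, Hoeffding's inequality gives $\|r_J\|^2\ge d/48$ except with probability $e^{-d/36}$. Fix such an $r$. This proves the first claim.

Fix $y\in\mathbb Z^d$ with $y_J=0$ and $\|y\|^2\le d/4$. The unit vector $s=(r+y)/\|r+y\|$ has $\|s_J\|\ge1/7$. Condition on $Us$, which determines $g=\nabla F(x+\delta U(r+y))$. If $g\ne0$, then
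$$U^\top g/\|g\|=\alpha s+\beta\theta,$$
where $\alpha$ and $\beta\ge0$ are fixed, $\alpha^2+\beta^2=1$, and $\theta$ is uniform on the unit sphere of $s^\perp$.

If $\beta\le1/16$, the restriction of this vector to $J$ has norm at least $|\alpha|/7-\beta\ge1/16$. Otherwise its norm is at least $\|P_E\theta\|/16$, where $E=\mathbb R^J\cap s^\perp$ has dimension $k=|J|-1\ge d/3$.

By [14, Lemma 2.2], a uniform unit vector in dimension $n$ and a subspace of dimension $k<n$ satisfy
$$\Pr(\|P_E\theta\|^2\le\lambda k/n)\le(e\lambda)^{k/2}\qquad(0<\lambda<1).$$
Take $n=d-1$, $\lambda=6^{-6}/e$ and $c_1=\sqrt{\lambda/3}/16$. In both cases, $\|(U^\top g)_J\|\ge c_1\|g\|$ except with probability $6^{-d}$.

Every admissible $y$ has $\|y\|_1\le d/4$. Their number is therefore at most
$$2^{d/4}\sum_{y:\,y_J=0}2^{-\|y\|_1}\le2^{d/4}3^{d/2}\le3^d .$$
A union bound covers all points of the form (6), however the algorithm selects them. Finally, $\|P_Vg\|\ge\|(U^\top g)_J\|$, and $e^{-d/36}+2^{-d}\le d^{-5}$ for $d\ge1400$. ∎

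Define the $\mathcal F_t$-measurable quantities
$$Z_t=\frac{2\eta^2m}{d}\|\hat g_t\|^2+m\delta^2=\frac{dm}{\kappa^2L^2}\big(2c_0^2\|\hat g_t\|^2+\phi^2\big),\qquad \chi_t=1+d\,\mathbf 1\{\|a\|^2<d/48\}.$$

**Lemma 4 (One update).** We have $\mathbb E_t\|v_t\|^2\le Z_t$. There is an orthogonal decomposition $v_t=v_t^\parallel+v_t^\perp$ with $\mathbb E_tv_t^\perp=0$ and $\mathbb E_t\|v_t^\parallel\|^2\le C\frac\kappa d\chi_tZ_t$. Moreover,
$$\mathbb E_tF(w^t+v_t)\le F(w^t)-\frac{\eta m}{2d}\|P_Vg_t\|^2+\frac{\eta m}d\|e_t\|^2+C\frac{\kappa L}d\chi_tZ_t. \tag{7}$$

*Proof:* We omit the index $t$ on vectors. Stochastic rounding is unbiased, with variance at most $1/4$ per coordinate. Hence (P1) and $i\le d/4$ give $\mathbb E_t\|v\|^2\le Z_t$ and
$$\mathbb E_t\langle g,v\rangle=-\frac{\eta m}{d-i}\langle P_Vg,P_V\hat g\rangle\le-\frac{\eta m}{2d}\|P_Vg\|^2+\frac{\eta m}d\|e\|^2. \tag{8}$$

Let $E=\operatorname{span}(a,P_V\hat g)$ and $W=V\cap E^\perp$, so that $\dim W\ge d/2$. Since $v\in V$, we may set $v^\parallel=P_Ev$ and $v^\perp=P_Wv$.

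Let $O$ be an orthogonal map that fixes $W^\perp$ pointwise. By (P2), replacing $U$ by $OU$ preserves its conditional law. This replacement leaves $U_S^\top\hat g$ unchanged and turns $v$ into $v^\parallel+Ov^\perp$. So, given $v^\parallel$ and $\|v^\perp\|$, the vector $v^\perp$ is uniform on a sphere in $W$. In particular, it has mean zero. Lemma 1 at the point $w+v^\parallel$, followed by $L$-smoothness, gives
$$\mathbb E_tF(w+v)\le F(w)+\mathbb E_t\langle g,v\rangle+\frac L2\mathbb E_t\|v^\parallel\|^2+\frac{\kappa L}d\mathbb E_t\|v\|^2. \tag{9}$$

It remains to bound $v^\parallel$. If $\|a\|^2<d/48$, use $\|v^\parallel\|\le\|v\|$. Otherwise let $X=\|U_S^\top P_E\|_F^2$. The unit vector $a/\|a\|$ contributes $\|r_S\|^2/\|a\|^2\le12m/d$ to $X$.

If $E$ contains a unit vector $a'\perp a$, then (P2) shows that, given $r$, the vector $U^\top a'$ is uniform on the unit sphere of a subspace of dimension $d-i-1\ge d/2$. Each of its coordinates has fourth moment at most $12/d^2$, so $\mathbb E_t\|U_S^\top a'\|^4\le12m^2/d^2$. Therefore $\mathbb E_tX^2\le Cm^2/d^2$.

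Since $\|U_S^\top\hat g\|^2\le X\|\hat g\|^2$,
$$\|v^\parallel\|^2\le X\|v\|^2\le2\eta^2X^2\|\hat g\|^2+2m\delta^2X .$$
Thus $\mathbb E_t\|v^\parallel\|^2\le C(m/d)Z_t$, and $m\le\kappa$. Substituting this and (8) into (9) proves (7). ∎

### C. Main Results

Let $A=\sum_{t<R}\mathbb E\|g_t\|^2$ and $Y=\sum_{t<R}\mathbb E[\chi_tZ_t]$. Both are finite by induction on $t$.

*Step 1: Exceptional epochs.* Let $I_t$ indicate that update $t$ lies in an epoch whose grid is in the exceptional event of Lemma 3. Then $\chi_t\le1+dI_t$.

An epoch has at most $d$ updates. By (6), all its gradients have norm at most $\Gamma=\|\nabla F(x)\|+L\delta\sqrt d$. Both $\Gamma$ and the first index $t_0$ of the epoch are known before its grid is drawn. Also $\Gamma\le\|g_{t_0}\|+2L\delta\sqrt d$. Summing over the epochs with $t_0<R$ gives
$$\sum_t\mathbb EI_t\le\frac R{d^4},\qquad \sum_t\mathbb E[I_t\|g_t\|^2]\le\frac{2A+8RL^2\delta^2d}{d^4}\le\frac{2A}{d^4}+\frac{8R\phi^2}{d^2}.$$
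Together with Lemmas 2 and 3, these bounds imply
$$\sum_t\mathbb E\|P_Vg_t\|^2\ge c_1^2\Big(\frac A2-R\phi^2\Big),\qquad Y\le C\frac{dm}{\kappa^2L^2}\big[c_0^2A+R(\nu^2+\phi^2)\big]. \tag{10}$$

*Step 2: Cost of regridding.* Update $t$ increases $i+\|y\|^2$ by $m+\|v_t\|^2/\delta^2$. Hence the number $N_r$ of regrids after initialization satisfies
$$\mathbb EN_r\le\frac4{d\delta^2}\sum_t\mathbb E\big[m\delta^2+\|v_t\|^2\big]\le\frac{8Y}{d\delta^2}. \tag{11}$$
By (1) and Lemma 1, a regrid increases $F$ by at most $\kappa L\delta^2/24$ in conditional expectation. The total expected increase is at most $\kappa LY/(3d)$.

*Step 3: Summation.* Sum (7) over $t$, add the regridding cost, and apply Lemma 2 and (10). Dividing by $\eta m/d=c_0m/(\kappa L)\ge c_0/(8L)$ gives
$$\frac{c_1^2}4A\le\frac{8LD}{c_0}+C(\rho+c_0)A+\frac C{c_0}R(\nu^2+\phi^2).$$
Fix $c_0$ so that $2Cc_0\le c_1^2/8$. Since $\rho\le c_0$, the middle term can be absorbed on the left. This proves (3).

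*Step 4: Displacement.* The vector $w^t-w^0$ is a sum of the $v_s^\parallel$, the $v_s^\perp$ and the regridding errors. The last two families are martingale difference sequences. Their total second moments are at most $Y$ and $d\delta^2\mathbb EN_r/12\le Y$, by Lemma 4 and (11). The Cauchy–Schwarz inequality gives $\mathbb E\|\sum_{s<t}v_s^\parallel\|^2\le CR\kappa Y/d$. By (3) and (10), $Y\le CdR\,\mathcal U/(\kappa L^2)$, which proves (4). ∎

*Small dimensions.* If $d<1400$, let every device use a private grid, and let the server take unrounded steps $w^{t+1}=w^t-\hat g_t/L$. Smoothness gives $F(w^{t+1})\le F(w^t)-(\|g_t\|^2-\|e_t\|^2)/(2L)$. Lemma 2 applies with $b^2=\kappa L^2(\sum_np_n\delta_{w,n})^2\le2d\,\mathcal E^*$. Since $c_0\le1/20$ may be assumed, summation gives (3) with the floor $\mathcal E^*$.

## Appendix B: Proof of Theorem 2

*Step 1: An unobserved region.* Let $s_n=\delta_{w,n}\sqrt d/300$ and $\hat s=\max_ns_n$. Draw $x^*$ uniformly from $\mathcal O$, independently of the algorithm's randomness. A ball of radius $s_n$ has volume at most $(\sqrt{2\pi e/d}\,s_n)^d$, and only points of $2\mathcal O$ can lie within $s_n$ of $x^*$. Hence
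$$\Pr\big(\operatorname{dist}(x^*,\mathcal W_n)\le s_n\big)\le(8\sqrt{2\pi e}/300)^d\le8^{-d}.$$
Since $N\le2^d$, with probability at least $3/4$ every device has $\operatorname{dist}(x^*,\mathcal W_n)>s_n$. From now on, we use coordinates centered at $x^*$.

*Step 2: Two instances.* Let $\Theta(s)=\int_0^s\min\{u,\hat s\}\,du$ and $\psi_n(x)=(1-\|x\|^2/s_n^2)_+^2$. Put $\alpha_n=\kappa Ls_n^2/(256d)$ and $\ell_n=4\sqrt{\alpha_n/L}$, so that $\alpha_n/\ell_n=\sqrt\kappa L\delta_{w,n}/19200$. Define
$$f_0(x)=\frac{\kappa L}{2d}\Theta(\|x\|)+\frac L4\Theta(|x_1|),\qquad f_n(x)=\alpha_n\sin(x_1/\ell_n)\,\psi_n(x),$$
and let $F_n^\pm=f_0\pm f_n$.

The Hessian of $f_0$ has operator norm at most $3L/4$ and nuclear norm at most $3\kappa L/4$. We have $\|\nabla\psi_n\|\le2/s_n$, and $\|\nabla^2\psi_n\|\le8/s_n^2$ almost everywhere. The product rule splits $\nabla^2f_n$ into three parts:

- a rank-one matrix of norm at most $\alpha_n/\ell_n^2=L/16$;
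- a cross term of nuclear norm at most $4\alpha_n/(\ell_ns_n)\le L/16$;
- a matrix of operator norm at most $8\alpha_n/s_n^2=\kappa L/(32d)$.

So $\nabla^2f_n$ has operator norm at most $L/4$ and nuclear norm at most $\kappa L/4$. Both instances are bounded below and have parameters $L,\kappa$. The stated bounds on the gradients and on $G$ follow from $\|\nabla f_0\|\le L\hat s$ and $\|\nabla f_n\|\le\alpha_n/\ell_n+2\alpha_n/s_n\le\sqrt\kappa L\hat\delta/2$.

*Step 3: No output suits both instances.* Let $f=\sum_np_nf_n$. For every $x$,
$$\Delta(x):=\tfrac12\big(\|\nabla F^+(x)\|^2+\|\nabla F^-(x)\|^2\big)=\|\nabla f_0(x)\|^2+\|\nabla f(x)\|^2 .$$
The gradients of the two terms of $f_0$ have a nonnegative inner product. If $\|x\|\ge\hat s$, then $\Delta(x)\ge(\kappa L\hat s/(2d))^2=\mathcal E(\hat\delta)/600^2$.

Otherwise put $\delta=600\|x\|/\sqrt d$ and $x'=(0,x_2,\dots,x_d)$. Since $\nabla f$ is $L/4$-Lipschitz,
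$$\Delta(x)\ge\Big(\frac{\kappa L\|x\|}{2d}\Big)^2+\Big(\frac{Lx_1}4\Big)^2+(\partial_1f(x))^2\ge\frac{\kappa^2L^2\delta^2}{1200^2\,d}+\frac12(\partial_1f(x'))^2 .$$
Now $\partial_1f(x')=\sum_np_n(\alpha_n/\ell_n)\psi_n(x')$ is a sum of nonnegative terms. If $\delta_{w,n}>\delta$, then $\|x'\|<s_n/2$, so $\psi_n(x')\ge9/16$. Hence $\Delta(x)\ge c'\mathcal E(\delta)\ge c'\mathcal E^*$ for an absolute $c'>0$. The last inequality also holds at $\delta=0$, by right-continuity.

On the event of Step 1, the two instances give identical observations, so the algorithm returns the same output for both. Averaging over $x^*$, a uniform sign and the algorithm's randomness gives expected squared gradient at least $\frac34c'\mathcal E^*$. Some fixed $x^*$ and sign attain this bound. ∎
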